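\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\tr}{^{\sf T}}
\newcommand{\C}[1]{\mathcal{#1}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}

\title{Sharp degree thresholds for a Radau collocation method\\
applied to linear-quadratic control on long horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number of collocation points required by a global Radau scheme is
analyzed for controllable, time-invariant linear-quadratic problems that
satisfy a Riccati condition for coercivity, uniformly in the horizon
length $T$. For a fixed, sufficiently small sup-norm tolerance and
$T\to\infty$, the answer depends on the largest eigenvalue of the
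antistabilizing solution of the algebraic Riccati equation. If this
eigenvalue is negative, as it is under the strong convexity hypothesis of
the existing convergence theory, then $O(\sqrt T)$ points suffice. If it is
zero, the exact order is $\sqrt{T\log T}$. If it is positive, the number of
points is asymptotic to an explicit multiple of $T$, and the discrete problem
has no local minimizer in an explicit range of degrees that extends from
order $\sqrt T$ to order $T$. Gauss collocation needs $O(\sqrt T)$ points in
all three cases. The loss of local minimizers persists for nonlinear problems
near a steady state, and for $hp$-meshes containing one long interval whose
degree lies in this range.
\end{abstract}

\section{Introduction}
Matching lower and upper bounds are derived for the number of Radau
collocation points needed to solve a control problem of the form
\begin{equation}\label{P}
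\begin{array}{ll}
\mbox{minimize} & J=\displaystyle\frac12 x(1)\tr Gx(1)
+\frac\sigma2\int_{-1}^1 q(x(t),u(t))\,dt\\[.12in]
\mbox{subject to} & \dot x(t)=\sigma(Ax(t)+Bu(t)),\quad x(-1)=x_0,
\end{array}
\end{equation}
where $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, and
$q(x,u)=x\tr Qx+2x\tr Su+u\tr Ru$. The matrices are fixed, with $G$, $Q$, and
$R$ symmetric. The parameter $\sigma>0$ arises when a horizon of length
$T=2\sigma$ is mapped to $[-1,1]$.

Write $\C P_N$ for the polynomials of degree at most $N$, and $p_k$ for the
Legendre polynomial of degree $k$ with $p_k(1)=1$. The collocation points
$\tau_1<\dots<\tau_N$ are the zeros of
\[
\chi=p_N-\theta p_{N-1}.
\]
The choice $\theta=1$ gives the Radau points, with $\tau_N=1$, and $\theta=0$
gives the Gauss points. With the associated quadrature weights $\omega_i$, the
discrete problem \cite{Garg} is
\begin{equation}\label{D}
\begin{array}{ll}
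\mbox{minimize} & J_N=\displaystyle\frac12 x(1)\tr Gx(1)
+\frac\sigma2\sum_{i=1}^N\omega_i\,q(x(\tau_i),u_i)\\[.16in]
\mbox{subject to} & \dot x(\tau_i)=\sigma(Ax(\tau_i)+Bu_i),\quad 1\le i\le N,\\[.04in]
& x(-1)=x_0,\quad x\in\C P_N^n .
\end{array}
\end{equation}
For $\theta=1$ this is the scheme of Hager, Hou, and Rao \cite{Radau}, applied
after the integral cost has been written as an additional state.

It is proved in \cite{Radau}, for nonlinear problems with smooth solutions,
that the Radau scheme has an accurate local minimizer once $N$ is large
enough. The hypotheses include a small Jacobian for the dynamics and strong
convexity of both the Hamiltonian and the terminal cost. In the variables of
(\ref{P}), strong convexity means that $q$ and $G$ are positive definite. The
rate in \cite{Radau} coincides with the rate for the Gauss scheme in
\cite{Gauss}, and the two schemes are reported to have very similar errors in
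practice. Sharper rates, control constraints, and $hp$-meshes are treated in
\cite{GaussC,hp}, and the bounds on integration matrices that this theory
uses are proved in \cite{Bounds}. All these convergence theorems retain
strong convexity. In \cite[Sect.~1]{GaussC} it is asked whether coercivity
along the linearized dynamics is enough, as it is for Euler's method
\cite{DH}. The recent work \cite{ZM} goes in the other direction, from
discrete curvature to continuous coercivity.

We determine, within the class (\ref{P}), how far strong convexity can be
relaxed before the Radau scheme falls behind the Gauss scheme, and how large
the gap then becomes. For symmetric $P$, let $K(P)=R^{-1}(B\tr P+S\tr)$. Our
first two assumptions are the following:
\begin{itemize}
\item[(B1)] $R$ is positive definite and $(A,B)$ is controllable.
\item[(B2)] The Riccati equation
\begin{equation}\label{are}
A\tr P+PA+Q-K(P)\tr RK(P)=0
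\end{equation}
has a symmetric solution $P_+$ for which the eigenvalues of
$F=BK(P_+)-A$ have positive real parts.
\end{itemize}
Put $\hat B=BR^{-1/2}$, and define $W$ and $P_-$ by
\begin{equation}\label{lyap}
FW+WF\tr=\hat B\hat B\tr,\qquad P_-=P_+-W^{-1}.
\end{equation}
Controllability gives $W>0$. Substitution shows that $P_-$ also solves
(\ref{are}), and that $A_-:=A-BK(P_-)=WF\tr W^{-1}$. Thus $P_+$ and $P_-$ are
the stabilizing and antistabilizing solutions studied by Willems
\cite{Willems}. The last assumption is
\begin{itemize}
\item[(B3)] $G-P_-$ is positive definite.
\end{itemize}
Under (B1)--(B3), problem (\ref{P}) is coercive with a constant independent
of $\sigma$ (see Section~\ref{sup}). Its solution and costate are denoted
$(x^*,u^*,\lambda^*)$. The behavior of the Radau scheme is governed by
\[
\mu=\lambda_{\max}(P_-).
\]
Given (B1), strong convexity implies (B2), (B3), and $P_-<0<P_+$, so that
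$\mu<0$.

We measure the error as in \cite{Radau}. Let $\omega_i\Lambda_i$ be the
multiplier of the $i$-th collocation equation, and let $\Lambda_0$ be the
multiplier of the initial condition. The \emph{error} of a stationary point
of (\ref{D}) is the largest of
\[
|x(\tau_i)-x^*(\tau_i)|,\quad |u_i-u^*(\tau_i)|,\quad
|\Lambda_i-\lambda^*(\tau_i)|\qquad(1\le i\le N),
\]
$|x(1)-x^*(1)|$, and $|\Lambda_0-\lambda^*(-1)|$. Let $\C E_N(\sigma)$ be the
supremum over $|x_0|=1$ of the least error of a local minimizer, with the
value $\infty$ when there is no local minimizer. Define
\[
N_\varepsilon=\min\{N:\C E_N(\sigma)\le\varepsilon\},\qquad
\bar N_\varepsilon=\min\{N:\C E_k(\sigma)\le\varepsilon
\mbox{ for all }k\ge N\}.
\]

Two constants enter the results. For $\beta,\nu>0$, set
\begin{equation}\label{W12}
\begin{array}{ll}
W_1(\beta)=W-E_\beta WE_\beta\tr, &\quad E_\beta=\exp(-\beta F^{-1}/2),\\[.06in]
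W_2(\nu)=W-\Theta_\nu W\Theta_\nu\tr, &\quad
\Theta_\nu=\nu\big(F+\sqrt{F^2+\nu^2I}\,\big)^{-1},
\end{array}
\end{equation}
with the principal square root. When $\mu>0$, Lemma~\ref{monotone} shows that
there are unique positive numbers $\beta_*$ and $\nu_*$ such that
\begin{equation}\label{stars}
\lambda_{\max}(P_+W_1(\beta_*))=1,\qquad \lambda_{\max}(P_+W_2(\nu_*))=1 .
\end{equation}

\begin{theorem}\label{main}
Suppose that {\rm(B1)--(B3)} hold and
$0<\varepsilon<\lambda_{\min}(P_+-P_-)$. For the Radau scheme, the following
hold as $\sigma\to\infty$, with positive constants $c$ and $C$ independent of
$\sigma$.
\begin{itemize}
\item[\rm(a)] If $\mu<0$, then $\bar N_\varepsilon\le C\sqrt\sigma$. If in
addition $\varepsilon<|P_+|$, then $N_\varepsilon\ge c\sqrt\sigma$.
\item[\rm(b)] If $\mu=0$, then
$c\sqrt{\sigma\log\sigma}\le N_\varepsilon\le\bar N_\varepsilon
\le C\sqrt{\sigma\log\sigma}$.
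\item[\rm(c)] If $\mu>0$, then $N_\varepsilon/\sigma$ and
$\bar N_\varepsilon/\sigma$ both converge to $\nu_*$.
\end{itemize}
For the Gauss scheme, $\bar N_\varepsilon\le C\sqrt\sigma$ in all three cases.
\end{theorem}

The linear lower bound in (c) comes from a loss of convexity. As $N$
increases, the Radau problem is at first solvable, then unbounded below, and
finally solvable again.

\begin{theorem}\label{window}
Suppose that {\rm(B1)--(B3)} hold, and consider the Radau scheme with any
$x_0$. If $\mu\le0$, then $(\ref D)$ has a unique minimizer for all $N$ and
$\sigma$. If $\mu>0$ and $0<\delta<1$, then for $\sigma$ sufficiently large,
$(\ref D)$ is unbounded below and has no local minimizer whenever
\begin{equation}\label{range}
(1+\delta)\sqrt{\beta_*\sigma}\ \le\ N\ \le\ (1-\delta)\nu_*\sigma ,
\end{equation}
while it has a unique minimizer whenever $N\le(1-\delta)\sqrt{\beta_*\sigma}$
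or $N\ge(1+\delta)\nu_*\sigma$.
\end{theorem}

Thus $P_-<0$ is exactly the condition under which the Radau scheme attains
the bound $O(\sqrt\sigma)$ of the Gauss scheme. Section~\ref{examples} gives a
scalar family in which this condition fails at the same parameter value as
strong convexity. The order $\sqrt\sigma$ is the familiar degree at which
polynomials resolve a boundary layer of width $1/\sigma$ \cite{SS}, and the
Gauss bound is included only for comparison. The main contributions are parts
(b) and (c) of Theorem~\ref{main}, and Theorem~\ref{window}. They quantify how
large $N$ must be; they do not assert divergence for a fixed problem as
$N\to\infty$.

The paper has the following structure. Section~\ref{setting} reduces (\ref D)
to an unconstrained quadratic problem. Section~\ref{dynamics} computes the
controllability Gramian of the discrete dynamics, and Section~\ref{convexity}
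uses it to prove Theorem~\ref{window}. The upper and lower bounds of
Theorem~\ref{main} are obtained in Sections~\ref{sup} and~\ref{lower}.
Section~\ref{nonlinear} treats nonlinear problems near a steady state,
$hp$-meshes, and the flipped Radau points. Section~\ref{examples} contains two
examples, and estimates for Bessel polynomials are proved in the Appendix.

\medskip
\noindent{\bf Notation.}
We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and
$|a|_W^2=a\tr Wa$. Inequalities between symmetric matrices or operators refer
to their quadratic forms. Integrals without limits are over $[-1,1]$. For
functions, $\langle f,g\rangle=\sigma\int f\tr g$ and
$\|f\|^2=\langle f,f\rangle$, while $\|f\|_\infty$ is the sup-norm on
$[-1,1]$. Operator norms and adjoints refer to this inner product. The
positive constants $c$ and $C$ may change from line to line, but they never
depend on $N$, $\sigma$, or $x_0$.

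\section{Polynomial setting}\label{setting}
For $x\in\C P_N^n$, let $j=j(x)\in\mathbb R^n$ be twice the coefficient of
$p_N$ in the Legendre expansion of $x$. Then
\[
\tilde x=x-\tfrac12 j\chi\in\C P_{N-1}^n
\]
interpolates $x$ at the collocation points. Let $u\in\C P_{N-1}^m$ interpolate
the $u_i$. Both quadrature rules are exact on $\C P_{2N-2}$. Hence the sum in
$J_N$ equals $\int q(\tilde x,u)$, and the collocation equations are
equivalent to the polynomial identity $\dot x=\sigma(A\tilde x+Bu)$. The
Lagrangian is
\begin{equation}\label{lagr}
J_N+\int\lambda\tr[\sigma(A\tilde x+Bu)-\dot x]+\Lambda_0\tr(x_0-x(-1)),
\end{equation}
where $\lambda\in\C P_{N-1}^n$ and $\lambda(\tau_i)=\Lambda_i$. At a stationary
point, differentiation in the direction $(x,u)$ itself gives
\begin{equation}\label{value}
2J_N=x_0\tr\Lambda_0 .
\end{equation}

Since $\dot p_N-(2N-1)p_{N-1}$ has degree less than $N-1$, we have
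\begin{equation}\label{moments}
\int p_N\dot x=0,\qquad \int p_{N-1}\dot x=j .
\end{equation}
It follows that for any symmetric matrix $P$,
\begin{equation}\label{energy}
2\int\tilde x\tr P\dot x=x(1)\tr Px(1)-x(-1)\tr Px(-1)+\theta\,j\tr Pj .
\end{equation}
This identity is classical. It expresses the conservation of quadratic
invariants by Gauss methods \cite{Cooper} and the algebraic stability of
Radau IIA methods \cite{BB}. For $\theta=1$, the vector $j$ is, up to sign,
the jump $\tilde x(-1)-x(-1)$ in the equivalent discontinuous Galerkin method
\cite{MN}.

Let $P$ solve (\ref{are}), and put $v=R^{1/2}(u+K(P)\tilde x)$. Completing the
square as in \cite{Willems} gives
$q(\tilde x,u)+2\tilde x\tr P(A\tilde x+Bu)=|v|^2$. By (\ref{energy}), every
pair $(x,u)$, feasible or not, satisfies
\begin{multline}\label{square}
2J_N+2\int(P\tilde x)\tr[\sigma(A\tilde x+Bu)-\dot x]\\
=x(-1)\tr Px(-1)+\|v\|^2+x(1)\tr(G-P)x(1)-\theta\,j\tr Pj .
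\end{multline}
The last term is absent from both the continuous problem and the Gauss
scheme. Unless stated otherwise, we take $P=P_+$. The discrete dynamics then
become $\dot x+\sigma F\tilde x=\sigma\hat Bv$.

\begin{lemma}\label{stable}
For each $x_0\in\mathbb R^n$ and $h\in\C P_{N-1}^n$, the equations
$\dot x+\sigma F\tilde x=\sigma h$ and $x(-1)=x_0$ have a unique solution
$x\in\C P_N^n$, and
\[
|x(1)|+\theta|j|+\|\tilde x\|\le C(|x_0|+\|h\|).
\]
\end{lemma}

\begin{proof}
Let $Z>0$ solve $ZF+F\tr Z=I$. By (\ref{energy}), any solution satisfies
\[
x(1)\tr Zx(1)+\theta j\tr Zj+\|\tilde x\|^2
=x_0\tr Zx_0+2\langle Z\tilde x,h\rangle ,
\]
which gives the bound. Zero data imply $\tilde x=0$, hence $\dot x=0$ and
$x=0$. The linear system is square, so it is invertible.
\end{proof}

By Lemma~\ref{stable}, the multipliers at a stationary point are unique, and
the feasible set is parametrized by $v\in\C P_{N-1}^m$. On this set,
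\begin{equation}\label{reduced}
2J_N=x_0\tr P_+x_0+\|v\|^2+z\tr Dz,\qquad
z=\begin{pmatrix}x(1)\\ j\end{pmatrix}=Yx_0+\C Lv ,
\end{equation}
where $D=\diag(G-P_+,\,-\theta P_+)$, and $Y$ and $\C L$ are linear maps. The
reduced Hessian is
\[
\C H=I+\C L^*D\C L .
\]
If $\C H>0$, then (\ref D) has a unique minimizer. If $\C H$ has a negative
eigenvalue, then (\ref D) is unbounded below and has no local minimizer. In
all cases, a local minimizer is a global minimizer.

\section{Analysis of the discrete dynamics}\label{dynamics}
We now compute $Y$ and the $2n$ by $2n$ Gramian $\C L\C L^*$. The formulas
involve the Bessel polynomials \cite{Grosswald}
\[
y_k(w)=\sum_{l=0}^k p_k^{(l)}(1)\,w^l
=\sum_{l=0}^k\frac{(k+l)!}{(k-l)!\,l!}\Big(\frac w2\Big)^l .
\]
By parity, $\sum_l p_k^{(l)}(-1)w^l=(-1)^ky_k(-w)$. These polynomials satisfy
\begin{equation}\label{rec}
y_{k+1}=(2k+1)wy_k+y_{k-1},\qquad y_{-1}=y_0=1 ,
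\end{equation}
and induction on $k$ gives
\begin{equation}\label{wronski}
y_k(w)y_{k-1}(-w)+y_k(-w)y_{k-1}(w)=2 .
\end{equation}
For $\re s>0$, put $w=1/(\sigma s)$ and
$\Delta(s)=y_N(w)+\theta y_{N-1}(w)$, and define
\[
r(s)=(-1)^N\,\frac{y_N(-w)-\theta y_{N-1}(-w)}{\Delta(s)},\quad
\kappa(s)=\frac2{\Delta(s)},\quad
\zeta(s)=\frac{y_N(w)-y_{N-1}(w)}{\Delta(s)} .
\]
The next lemma is proved in the Appendix.

\begin{lemma}\label{bessel}
The function $\Delta$ has no zero with $\re s>0$. Statements
{\rm(i)--(iii)} hold uniformly for $s$ in any compact subset of this
half-plane.
\begin{itemize}
\item[\rm(i)] $|y_{N-1}(w)/\Delta(s)|\le C$ and
$|r(s)|+|\kappa(s)|\le C\exp(-c\min\{N^2/\sigma,\sigma\})$.
\item[\rm(ii)] If $\theta=1$, then $1/|\zeta(s)|\le C(1+\sigma/N)$.
\item[\rm(iii)] If $\theta=1$, then along any sequence for which
\begin{equation}\label{seq}
\sigma\to\infty,\qquad N^2/\sigma\to\beta\in[0,\infty],\qquad
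N/\sigma\to\nu\in[0,\infty],
\end{equation}
we have $r(s)\to0$, $\kappa(s)\to e^{-\beta/(2s)}$, and
$\zeta(s)\to\nu/(s+\sqrt{s^2+\nu^2})$. The limit of $\kappa$ is $0$ when
$\beta=\infty$, and the limit of $\zeta$ is $1$ when $\nu=\infty$.
\item[\rm(iv)] If $\Omega$ is any square matrix, $M=N(N+1)$, and
$k\in\{N-1,N\}$, then
\[
|y_k(\Omega)-\exp(M\Omega/2)|\le2N|\Omega|\exp(2M|\Omega|).
\]
\end{itemize}
\end{lemma}

Outside the Appendix, $r$, $\kappa$, and $\zeta$ without an argument denote the
real matrices $r(F)$, $\kappa(F)$, and $\zeta(F)$. Cauchy's formula on a fixed
contour around the spectrum of $F$ transfers (i)--(iii) to these matrices. In
particular, (ii) bounds $|\zeta^{-1}|$.

Given $a,b\in\mathbb R^n$, we construct a pair of adjoint polynomials. With
$\Omega=(\sigma F\tr)^{-1}$, let
\[
d_0=\Delta(F\tr)^{-1}\big(a+y_{N-1}(\Omega)b\big),\qquad d_1=\theta d_0-b,
\]
\[
\varphi=\sum_{l\ge0}\Omega^l\big(d_0p_N^{(l)}+d_1p_{N-1}^{(l)}\big),\qquad
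\psi=\varphi-d_0p_N-d_1p_{N-1}\in\C P_{N-1}^n .
\]

\begin{proposition}\label{gram}
For every $x\in\C P_N^n$,
\begin{equation}\label{dual}
\int\psi\tr(\dot x+\sigma F\tilde x)=a\tr x(1)+b\tr j-\varphi(-1)\tr x(-1).
\end{equation}
Moreover, $Yx_0=(rx_0,\,(-1)^N\kappa x_0)$, $\C L^*(a,b)=\hat B\tr\psi$, and
\begin{equation}\label{psibound}
\|\varphi\|_\infty+\|\psi\|_\infty+\|\C L^*(a,b)\|\le C(|a|+|b|).
\end{equation}
For the Gauss scheme, $\|\C L^*(a,0)\|^2\le|a|_W^2$. For the Radau scheme,
\begin{equation}\label{gramian}
\|\C L^*(a,b)\|^2=|a|_W^2+|b|_W^2-|r\tr a+(-1)^N\kappa\tr b|_W^2
-|\kappa\tr a-\zeta\tr b|_W^2 .
\end{equation}
\end{proposition}

\begin{proof}
By construction, $\dot\varphi=\sigma F\tr\psi$, $j(\varphi)=2d_0$, and
$\varphi(1)=y_N(\Omega)d_0+y_{N-1}(\Omega)d_1=a$. By (\ref{wronski}),
\begin{equation}\label{phileft}
\varphi(-1)=(-1)^N[y_N(-\Omega)d_0-y_{N-1}(-\Omega)d_1]
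=r\tr a+(-1)^N\kappa\tr b .
\end{equation}
The left side of (\ref{dual}) is $\int(\psi\tr\dot x+\dot\varphi\tr\tilde x)$.
Applying (\ref{moments}) to $x$ and to $\varphi$, we find that it equals
$\int(\varphi\tr x)'-d_1\tr j+\theta d_0\tr j$. This proves (\ref{dual}). For
a feasible $x$, (\ref{dual}) reads
\[
a\tr x(1)+b\tr j=\varphi(-1)\tr x_0+\langle\hat B\tr\psi,v\rangle ,
\]
which identifies $Y$ and $\C L^*$.

By (\ref{lyap}) and (\ref{moments}),
\begin{equation}\label{gram0}
\|\hat B\tr\psi\|^2=2\int\psi\tr W\dot\varphi
=|a|_W^2-|\varphi(-1)|_W^2-4d_1\tr Wd_0 .
\end{equation}
If $\theta=0$ and $b=0$, then $d_1=0$, and the Gauss bound follows. If
$\theta=1$, then $d_0-d_1=b$ and $d_0+d_1=\kappa\tr a-\zeta\tr b$. Since
$-4d_1\tr Wd_0=|d_0-d_1|_W^2-|d_0+d_1|_W^2$, we obtain (\ref{gramian}).

Finally, $|d_0|+|d_1|\le C(|a|+|b|)$ by Lemma~\ref{bessel}(i). Integrate the
equation $\dot\varphi=\sigma F\tr(\varphi-d_0p_N-d_1p_{N-1})$ backward from
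$\varphi(1)=a$. Since $|p_k|\le1$ and $|e^{-tF}|\le Ce^{-ct}$ for $t\ge0$, we
get the bounds for $\varphi$ and $\psi$ in (\ref{psibound}). The bound for
$\C L^*$ follows from (\ref{gram0}).
\end{proof}

Extend (\ref{W12}) to the values $0$ and $\infty$ by continuity. Combining
(\ref{gramian}) with Lemma~\ref{bessel}(iii), and noting that $\beta<\infty$
forces $\nu=0$, we see that along any sequence (\ref{seq}), the Radau Gramian
satisfies
\begin{equation}\label{limit}
\C L\C L^*\to\diag(\Gamma_1,\Gamma_2),\qquad
(\Gamma_1,\Gamma_2)=
\begin{cases}
(W_1(\beta),W_1(\beta)) & \mbox{if }\beta<\infty,\\
(W,W_2(\nu)) & \mbox{if }\beta=\infty .
\end{cases}
\end{equation}

\section{Convexity}\label{convexity}
In this section we locate the spectrum of $\C H$ and prove
Theorem~\ref{window}. By (B3), there is $\alpha\in(0,1)$ with
$G-P_-\ge\alpha W^{-1}$, or equivalently,
\begin{equation}\label{alpha}
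G-P_+\ge-(1-\alpha)W^{-1}.
\end{equation}
If $\mu<0$, we take $\alpha$ small enough that also
$-P_+\ge-(1-\alpha)W^{-1}$.

\begin{lemma}\label{positive}
For the Gauss scheme, and for the Radau scheme with $\mu<0$, we have
$\C H\ge\alpha I$. For the Radau scheme with $\mu=0$, we have
$\C H\ge c(1+\sigma/N)^{-2}I$.
\end{lemma}

\begin{proof}
An operator and its adjoint have the same norm. Hence, if $V>0$ and
$\C L\C L^*\le\gamma V$, then $\C L^*V^{-1}\C L\le\gamma I$. For the Radau
scheme with $\mu<0$, take $V=\diag(W,W)$. Then $\C L\C L^*\le V$ by
(\ref{gramian}), and $D\ge-(1-\alpha)V^{-1}$, so $\C H\ge\alpha I$. For the
Gauss scheme, the second block of $D$ vanishes, and the same argument applies
to the first component of $\C L$ with $V=W$.

For the Radau scheme with $\mu=0$, take $V=\diag(W/(1-\alpha),W)$, so that
$D\ge-V^{-1}$. For $\xi=(a,b)$, (\ref{gramian}) gives
\[
\xi\tr V\xi-\|\C L^*\xi\|^2\ge\alpha|a|_W^2+|\kappa\tr a-\zeta\tr b|_W^2
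\ge c(1+\sigma/N)^{-2}\,\xi\tr V\xi ,
\]
because $|\kappa|\le C$ and $|\zeta^{-1}|\le C(1+\sigma/N)$. We may therefore
take $\gamma=1-c(1+\sigma/N)^{-2}$, and $\C H\ge(1-\gamma)I$.
\end{proof}

When $\mu>0$, the sign of $\C H$ is determined by the following monotonicity
property of the limiting Gramians.

\begin{lemma}\label{monotone}
If $0\le\beta<\beta'\le\infty$ and $0\le\nu<\nu'\le\infty$, then
$W_1(\beta')-W_1(\beta)$ and $W_2(\nu)-W_2(\nu')$ are positive definite. If
$\mu>0$, then the equations $(\ref{stars})$ have unique positive solutions.
Moreover, $\lambda_{\max}(P_+W_1(\beta))-1$ has the sign of $\beta-\beta_*$,
and $\lambda_{\max}(P_+W_2(\nu))-1$ has the sign of $\nu_*-\nu$.
\end{lemma}

\begin{proof}
By (\ref{lyap}),
\[
W_1'(\beta)=\tfrac12(E_\beta F^{-1}\hat B)(E_\beta F^{-1}\hat B)\tr .
\]
If $a\tr E_\beta F^{-1}\hat B$ vanishes on an interval, then it vanishes for
all $\beta$, and $a\tr F^{-k}\hat B=0$ for all $k\ge1$. Since $(F,\hat B)$ is
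controllable, $a=0$. Thus the increments of $W_1$ are positive definite.

Next, $d\Theta_\nu/d\nu=\Phi(F)\Theta_\nu$, where for $\re s>0$,
\[
\Phi(s)=\frac{s}{\nu\sqrt{s^2+\nu^2}}
=\frac1{\pi\nu}\int_0^\infty\sum_\pm\frac{1}{s\pm i\sqrt{\nu^2+t^2}}\,dt .
\]
Let $T_\pm=(F\pm i\sqrt{\nu^2+t^2}\,I)^{-1}$. By (\ref{lyap}),
$T_\pm W+WT_\pm^*=T_\pm\hat B\hat B\tr T_\pm^*$. Hence
\[
-W_2'(\nu)=\frac1{\pi\nu}\,\Theta_\nu\left(\int_0^\infty
\sum_\pm T_\pm\hat B\hat B\tr T_\pm^*\,dt\right)\Theta_\nu\tr .
\]
This matrix is positive definite, since $\Theta_\nu$ is invertible and, by
controllability, $a\tr T_+\hat B$ vanishes for all $t$ only when $a=0$.

We have $W_1(0)=W_2(\infty)=0$ and $W_1(\infty)=W_2(0)=W$. Consequently,
$\lambda_{\min}(W_1(\beta)^{-1}-P_+)$ decreases strictly and continuously from
$+\infty$ to $\lambda_{\min}(W^{-1}-P_+)=-\mu$. Likewise,
$\lambda_{\min}(W_2(\nu)^{-1}-P_+)$ increases strictly and continuously from
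$-\mu$ to $+\infty$. For $\Gamma>0$, the numbers
$\lambda_{\min}(\Gamma^{-1}-P_+)$ and $1-\lambda_{\max}(P_+\Gamma)$ have the
same sign. The remaining claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{window}]
The case $\mu\le0$ is contained in Lemma~\ref{positive}. Suppose that $\mu>0$.
Apart from the eigenvalue 1, the operator $\C H$ and the matrix
$I+D\C L\C L^*$ have the same eigenvalues. Along a sequence (\ref{seq}), this
matrix converges by (\ref{limit}) to
\begin{equation}\label{blocks}
\diag\big(I+(G-P_+)\Gamma_1,\ I-P_+\Gamma_2\big).
\end{equation}
Since $0\le\Gamma_1\le W$, the eigenvalues of the first block are at least
$\alpha$ by (\ref{alpha}). By Lemma~\ref{monotone}, the second block has a
negative eigenvalue if $\beta>\beta_*$ and $\nu<\nu_*$. It has only positive
eigenvalues if $\beta<\beta_*$ or $\nu>\nu_*$.

Every sequence of pairs $(N,\sigma)$ with $\sigma\to\infty$ has a subsequence
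of the form (\ref{seq}). Hence there is $c_\delta>0$ such that, for $\sigma$
sufficiently large, $\lambda_{\min}(\C H)\le-c_\delta$ in the range
(\ref{range}), while
\begin{equation}\label{cdelta}
\C H\ge c_\delta I\quad\mbox{if}\quad N\le(1-\delta)\sqrt{\beta_*\sigma}
\quad\mbox{or}\quad N\ge(1+\delta)\nu_*\sigma .
\end{equation}
This proves the theorem.
\end{proof}

\section{$\infty$-norm bounds}\label{sup}
We compare both the continuous and the discrete solution with
\[
x^\infty(t)=e^{-\sigma F(1+t)}x_0,\qquad u^\infty=-K(P_+)x^\infty,\qquad
\lambda^\infty=P_+x^\infty .
\]
In the continuous problem, completing the square gives
\[
2J=x_0\tr P_+x_0+\|v\|^2+x(1)\tr(G-P_+)x(1),\qquad
\dot x+\sigma Fx=\sigma\hat Bv .
\]
The Gramian of the map from $v$ to $x(1)$ is
$\int_0^{2\sigma}e^{-tF}\hat B\hat B\tr e^{-tF\tr}dt\le W$. As in
Lemma~\ref{positive}, the Hessian with respect to $v$ is at least $\alpha I$.
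In particular, $2J\ge\alpha\|v\|^2\ge c(\|x\|^2+\|u\|^2)$ when $x_0=0$, which
is the uniform coercivity stated in the Introduction.

Since $|x^\infty(1)|\le Ce^{-c\sigma}|x_0|$, the bound on the Hessian implies
that the minimizer satisfies $\|v\|+|x^*(1)|\le Ce^{-c\sigma}|x_0|$. The
optimality conditions are $v=-\hat B\tr\psi^*$ and $\lambda^*=P_+x^*+\psi^*$,
where $\psi^*(t)=e^{-\sigma F\tr(1-t)}(G-P_+)x^*(1)$. Variation of constants
then yields
\begin{equation}\label{cont}
\|x^*-x^\infty\|_\infty+\|u^*-u^\infty\|_\infty
+\|\lambda^*-\lambda^\infty\|_\infty\le Ce^{-c\sigma}|x_0| .
\end{equation}

\begin{lemma}\label{error}
If $\C H$ is invertible, then $(\ref D)$ has a unique stationary point, and
its error is at most
\[
C\,(1+\|\C H^{-1}\|)\exp(-c\min\{N^2/\sigma,\sigma\})\,|x_0| .
\]
\end{lemma}

\begin{proof}
By (\ref{reduced}), stationarity means $v=-\C L^*Dz$, that is,
$v=-\C H^{-1}\C L^*DYx_0$. Proposition~\ref{gram} and Lemma~\ref{bessel}(i)
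show that $|z|$ satisfies the stated bound.

Let $\varphi$ and $\psi$ be the adjoint polynomials for $(a,b)=Dz$, so that
$v=-\hat B\tr\psi$. We claim that the multipliers are
\begin{equation}\label{mult}
\lambda=P_+\tilde x+\psi,\qquad \Lambda_0=P_+x_0+\varphi(-1).
\end{equation}
Differentiate (\ref{square}) at the feasible point $(x,u)$. For the choice
(\ref{mult}), this shows that the derivative of (\ref{lagr}) in a direction
$(\delta x,\delta u)$ is
\[
\langle v+\hat B\tr\psi,\delta v\rangle+a\tr\delta x(1)+b\tr\delta j
-\varphi(-1)\tr\delta x(-1)-\int\psi\tr(\delta\dot x+\sigma F\delta\tilde x).
\]
It vanishes by (\ref{dual}), which proves the claim.

By (\ref{psibound}),
$\|v\|_\infty+\|\varphi\|_\infty+\|\psi\|_\infty\le C|z|$. The difference
$\xi=x-x^\infty$ satisfies
\[
\dot\xi+\sigma F\xi=\sigma\big(\hat Bv+\tfrac12Fj\chi\big),\qquad \xi(-1)=0 .
\]
Since $|\chi|\le2$ and $|j|\le|z|$, we obtain
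$\|\xi\|_\infty+\|x-\tilde x\|_\infty\le C|z|$. Thus $x$, $u$, $\lambda$, and
$\Lambda_0$ are within $C|z|$ of $x^\infty$, $u^\infty$, $\lambda^\infty$, and
$\lambda^\infty(-1)$. Now apply (\ref{cont}).
\end{proof}

The upper bounds in Theorem~\ref{main} follow. For the Gauss scheme, and for
the Radau scheme with $\mu<0$, we have $\C H\ge\alpha I$. Hence
$\C E_N(\sigma)\le\varepsilon$ for all $N\ge C\sqrt\sigma$, when $C$ and
$\sigma$ are large. For the Radau scheme with $\mu=0$,
Lemmas~\ref{positive} and~\ref{error} give
\[
\C E_N(\sigma)\le C(1+\sigma)^2\exp(-c\min\{N^2/\sigma,\sigma\}).
\]
This tends to zero, uniformly for $N^2$ above a large multiple of
$\sigma\log\sigma$. For $\mu>0$, (\ref{cdelta}) shows that $\C E_N(\sigma)$ is
exponentially small in $\sigma$, uniformly for $N\ge(1+\delta)\nu_*\sigma$.
Therefore $\limsup\bar N_\varepsilon/\sigma\le\nu_*$.

\section{Lower bounds}\label{lower}
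It remains to show that the Radau minimizers which exist for small $N$ are
inaccurate. The reason is that the scheme damps unresolved growing modes.
These modes can therefore be steered close to zero at no cost in $v$.

\begin{lemma}\label{small}
For the Radau scheme with $\mu\ge0$, there is $c_0>0$ such that
\[
\C E_N(\sigma)\ge\lambda_{\min}(P_+-P_-)-o(1)\quad\mbox{as }\sigma\to\infty,
\]
uniformly for $N^2\le c_0\,\sigma\log\sigma$.
\end{lemma}

\begin{proof}
Let $j\ne0$ satisfy $P_-j=\mu j$, let $\Omega=(\sigma A_-)^{-1}$, and define
\[
x=\frac12\sum_{l\ge0}\Omega^lj\,\chi^{(l)},\qquad u=-K(P_-)\tilde x .
\]
Then $j(x)=j$ and $\tilde x=\Omega\dot x$. Hence
$\dot x=\sigma A_-\tilde x$, and $(x,u)$ is feasible for the initial value
$x_0:=x(-1)$. The end values are
\[
x(1)=\tfrac12[y_N(\Omega)-y_{N-1}(\Omega)]j,\qquad
x_0=\tfrac12(-1)^N[y_N(-\Omega)+y_{N-1}(-\Omega)]j .
\]
Choose $c_0$ so that $N(N+1)|\Omega|\le(\log\sigma)/10$ in the stated range.
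By Lemma~\ref{bessel}(iv),
\[
|x(1)|\le\eta|j|,\qquad |x_0|\ge(\sigma^{-1/20}-\eta)|j|,
\]
where $\eta=2N|\Omega|\sigma^{1/5}\le C\sigma^{-3/10}\sqrt{\log\sigma}$. For
large $\sigma$ we can therefore scale $j$ so that $|x_0|=1$, and then
$x(1)=o(1)$.

Apply (\ref{square}) with $P=P_-$, for which $v=0$. Since $\mu\ge0$,
\[
2J_N=x_0\tr P_-x_0+x(1)\tr(G-P_-)x(1)-\mu|j|^2\le x_0\tr P_-x_0+o(1).
\]
Any local minimizer for this $x_0$ is global. By (\ref{value}), its multiplier
satisfies $x_0\tr\Lambda_0\le x_0\tr P_-x_0+o(1)$. On the other hand,
$x_0\tr\lambda^*(-1)=x_0\tr P_+x_0+o(1)$ by (\ref{cont}). Subtracting gives
the required lower bound for $|\Lambda_0-\lambda^*(-1)|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The upper bounds were obtained in Section~\ref{sup}. The lower bound in (b)
is Lemma~\ref{small}.

In case (c), fix $\delta\in(0,1)$, let $\sigma$ be large, and suppose that
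$N\le(1-\delta)\nu_*\sigma$. If $N^2\le c_0\sigma\log\sigma$, then
$\C E_N(\sigma)>\varepsilon$ by Lemma~\ref{small}. Otherwise $N$ lies in the
range (\ref{range}), and $\C E_N(\sigma)=\infty$. Thus
$\liminf N_\varepsilon/\sigma\ge\nu_*$.

In case (a), consider a sequence with $\sigma\to\infty$ and $N^2/\sigma\to0$.
Then $r\to0$, $\kappa\to I$, and $\|\C L\|\to0$ by (\ref{limit}). For fixed
$x_0$, the minimizer has $x(1)\to0$ and $(-1)^Nj\to x_0$. In (\ref{mult}) we
have $a\to0$ and $b=-P_+j$, so (\ref{phileft}) gives $\Lambda_0\to0$. Since
$\lambda^*(-1)\to P_+x_0$, it follows that $\liminf\C E_N(\sigma)\ge|P_+|$.
When $\varepsilon<|P_+|$, the ratio $N_\varepsilon^2/\sigma$ is therefore
bounded away from zero.
\end{proof}

\section{Nonlinear problems and $hp$-schemes}\label{nonlinear}
In the range (\ref{range}), there is a direction of negative curvature whose
state vanishes at both ends of the interval. This allows us to extend the
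negative result.

Consider an autonomous problem with dynamics $\dot x=f(x,u)$ and running cost
$g(x,u)$, both twice continuously differentiable. There may be a smooth cost
and smooth constraints on the initial and final states, but there are no path
constraints. Let $H=g+\lambda\tr f$. A \emph{steady state} is a point
$(\bar x,\bar u,\bar\lambda)$ where $f$, $\nabla_xH$, and $\nabla_uH$ vanish.
Turnpike theorems give conditions under which optimal trajectories spend most
of a long horizon near such a point \cite{TZ}. Let $A$ and $B$ be the
Jacobians of $f$ at the steady state, and let $q$ be the quadratic form of
$\nabla^2_{(x,u)}H$ there.

In the Radau $hp$-scheme \cite{hp}, the horizon is divided into mesh
intervals, and the state is continuous at the mesh points. A mesh interval of
length $2\sigma$ and degree $N$, mapped to $[-1,1]$, contributes the cost
$\sigma\sum_i\omega_ig(x(\tau_i),u_i)$ and the constraints
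$\dot x(\tau_i)=\sigma f(x(\tau_i),u_i)$, with multipliers $\omega_i\Lambda_i$.
The global scheme is the case of one interval.

\begin{theorem}\label{robust}
Suppose that {\rm(B1)} and {\rm(B2)} hold at a steady state, $\mu>0$, and
$0<\delta<1$. There exist $\rho>0$ and $\sigma_0$, independent of the mesh and
of the end point data, with the following property. A Karush--Kuhn--Tucker
point of the Radau $hp$-scheme is not a local minimizer if, on some mesh
interval, $\sigma\ge\sigma_0$, $N$ satisfies $(\ref{range})$, and
\[
|(x(\tau_i),u_i,\Lambda_i)-(\bar x,\bar u,\bar\lambda)|\le\rho,
\qquad 1\le i\le N .
\]
\end{theorem}

\begin{proof}
Suppose not. Then there is a sequence of local minimizers and of such
intervals with $\rho\to0$ and $\sigma\to\infty$. We may assume that
(\ref{seq}) holds, with $\beta>\beta_*$ and $\nu<\nu_*$. Freeze the end values
of the state on the distinguished interval, and all variables outside it. The
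given point is a local minimizer of this restricted problem, with the same
multipliers for the collocation equations.

From now on, $(x,u)$ denotes a variation. The linearized constraints and the
Hessian of the Lagrangian of the restricted problem are
\[
\dot x(\tau_i)=\sigma(A_ix(\tau_i)+B_iu_i),\quad x(\pm1)=0,\qquad
\C Q=\sigma\sum_{i=1}^N\omega_iq_i(x(\tau_i),u_i).
\]
Here $A_i$, $B_i$, and $q_i$ differ from $A$, $B$, and $q$ by at most $\eta$,
where $\eta\to0$. On $\C P_{N-1}$, we have
$\|h\|^2=\sigma\sum_i\omega_i|h(\tau_i)|^2$. Hence, in terms of
$v=R^{1/2}(u+K(P_+)\tilde x)$, the linearized dynamics take the form
\[
\dot x+\sigma F\tilde x=\sigma(\hat Bv+h),\qquad
\|h\|\le C\eta(\|\tilde x\|+\|v\|),
\]
with $h$ linear in $(\tilde x,v)$. By Lemma~\ref{stable} and a Neumann series,
for small $\eta$ this equation is uniquely solvable for any initial value and
any added right side. When both are zero, $\|\tilde x\|\le C\|v\|$ and
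$(x(1),j)=\C L_\eta v$, where $\|\C L_\eta-\C L\|\le C\eta$. Moreover,
(\ref{square}) with $G=0$ gives
\[
\big|\C Q-\|v\|^2+x(1)\tr P_+x(1)+j\tr P_+j\big|\le C\eta\|v\|^2 .
\]

By (\ref{limit}), $\C L_\eta\C L_\eta^*\to\diag(\Gamma_1,\Gamma_2)$, and this
limit is positive definite. Thus $\C L_\eta$ is eventually surjective, so the
constraint gradients of the restricted problem are linearly independent. By
Lemma~\ref{monotone}, there is a vector $j_0$ with
$j_0\tr(\Gamma_2^{-1}-P_+)j_0<0$. Take
\[
v=\C L_\eta^*(\C L_\eta\C L_\eta^*)^{-1}(0,j_0).
\]
Then $x(\pm1)=0$, $j=j_0$, and $\|v\|^2\to j_0\tr\Gamma_2^{-1}j_0$. Hence
$\C Q$ is eventually negative, which contradicts the second-order necessary
optimality condition.
\end{proof}

The flipped points $-\tau_i$, which include the left end point, are covered
by reversing time. This replaces $(f,\lambda)$ by $(-f,-\lambda)$ and leaves
$H$ unchanged. It replaces $(P_+,P_-,F)$ by $(-P_-,-P_+,A_-)$. Consequently,
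Theorem~\ref{robust} holds for the flipped points when $P_+$ has a negative
eigenvalue, with $\beta_*$ and $\nu_*$ computed from the reversed data.

\section{Illustrations}\label{examples}
When $n=1$ and $P_->0$, the equations (\ref{stars}) reduce to
$E_{\beta_*}^2=\Theta_{\nu_*}^2=P_-/P_+$. Therefore
\begin{equation}\label{scalar}
\beta_*=F\log\frac{P_+}{P_-},\qquad
\nu_*=\frac{2F\sqrt{P_+P_-}}{P_+-P_-}.
\end{equation}

For the first example, let $\gamma>0$ and consider
\begin{equation}\label{ex}
\min\left\{\frac\gamma2x(1)^2+\frac\sigma2\int(x^2-2\gamma xu+u^2):\
\dot x=\sigma u,\ x(-1)=x_0\right\}.
\end{equation}
The terms containing $\gamma$ add up to the constant $\gamma x_0^2/2$. Hence
the optimal state and control do not depend on $\gamma$. By (\ref{energy}),
neither do their Gauss approximations. Here $P_\pm=\gamma\pm1$ and $F=1$, and
(B1)--(B3) hold for every $\gamma$. Strong convexity holds exactly when
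$\gamma<1$. For the Radau scheme and $0<\varepsilon\le1$, Theorem~\ref{main}
gives
\[
N_\varepsilon\asymp\sqrt\sigma\ \ (\gamma<1),\qquad
N_\varepsilon\asymp\sqrt{\sigma\log\sigma}\ \ (\gamma=1),\qquad
N_\varepsilon\sim\sigma\sqrt{\gamma^2-1}\ \ (\gamma>1).
\]
In this family, any weakening of strong convexity changes the order of
$N_\varepsilon$.

The loss of convexity can be checked by hand. For $N\ge2$ and $x_0=0$, the
feasible pair $x=p_N-p_{N-2}$, $u=\dot x/\sigma$ has Radau cost
\[
2J_N=\frac{2\sigma}{2N-1}+\frac{2\sigma}{2N-3}+\frac{2(2N-1)}\sigma-4\gamma .
\]
For $\gamma=2$ and $\sigma=N\to\infty$, this tends to $-2$.

The first-order conditions do not reveal the failure. If $\gamma>1$ and
$N/\sigma\to\nu\in(0,\nu_*)$ as $\sigma\to\infty$, then the matrix
(\ref{blocks}) is invertible, so $\|\C H^{-1}\|$ stays bounded. By
Lemma~\ref{error}, the stationary point is exponentially accurate. It is
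nevertheless a saddle point.

The second example shows that a change of state variable can cause the same
effect. In the Ramsey growth model with capital $k$ and consumption $h$, we
minimize the integral of $-\log h$ subject to $\dot k=k^{1/4}-k-h$. The
Hamiltonian is strongly convex in $(k,h)$ at the steady state. In the
variables $x=\log k$ and $u=h/k$, we have
\[
f=e^{-3x/4}-1-u,\qquad g=-x-\log u .
\]
The steady state is given by $e^{-3\bar x/4}=4$, $\bar u=3$, and
$\bar\lambda=-1/3$. There $A=-3$, $B=-1$, $Q=-3/4$, $S=0$, and $R=1/9$, so
that $P_+=-1/6$, $P_-=-1/2$, and $F=3/2$. Since $P_+<0$,
Theorem~\ref{robust} applies to the flipped Radau points. By (\ref{scalar})
for the reversed data, $\beta_*=\frac32\log3$ and $\nu_*=\frac32\sqrt3$.

\section{Conclusions}
For time-invariant linear-quadratic problems satisfying (B1)--(B3), a global
Radau scheme reaches a small fixed tolerance with $O(\sqrt T)$ points if and
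only if the antistabilizing Riccati solution is negative definite. Otherwise,
it needs order $\sqrt{T\log T}$ points in the semidefinite case, and
asymptotically $\nu_*T/2$ points in the remaining case. The Gauss scheme needs
$O(\sqrt T)$ points throughout. A convergence theory based on coercivity alone
therefore cannot give the Radau scheme the horizon dependence of the Gauss
scheme.

For nonlinear problems and $hp$-meshes, we have proved only the loss of local
minimizers near a steady state in the range (\ref{range}). This is not a lower
bound for the total number of points in an $hp$-mesh, since a mesh can be
chosen to avoid that range.

\section{Appendix}
We prove Lemma~\ref{bessel}. The argument of $y_k$ is $w=1/(\sigma s)$ unless
another is shown. On a compact subset of the half-plane $\re s>0$, we have
$\re w\ge c/\sigma$.

\begin{proof}[Proof of {\rm(i)}]
Let $h_k=\re(y_k\bar y_{k-1})$. By (\ref{rec}), $h_0=1$ and
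\[
h_{k+1}=h_k+(2k+1)|y_k|^2\re w .
\]
Thus $h_k\ge1$. It follows that $y_k$ has no zero with $\re w>0$, and that
$\varrho=y_N/y_{N-1}$ has positive real part. In particular,
$\Delta=y_{N-1}(\varrho+\theta)\ne0$. Since
$|y_k|^2+|y_{k-1}|^2\ge2h_k\ge2h_{k-1}$, two steps of the recursion give
\[
h_{k+1}\ge\big(1+2(2k-1)\re w\big)h_{k-1},\qquad k\ge1 .
\]
Apply this for those $k=N-1,N-3,\dots$ that are at least $N/2$. If $N\ge2$,
there are $\lfloor(N+2)/4\rfloor$ such indices, and each satisfies
$2(2k-1)\ge N$. Hence, for all $N\ge1$,
\[
h_N\ge(1+N\re w)^{(N-1)/4}\ge c\exp(c\min\{N^2/\sigma,\sigma\}).
\]

The coefficients of $y_N$ dominate those of $y_{N-1}$, so $\varrho\ge1$ for
real $s>0$. Harnack's inequality for the positive harmonic function
$\re\varrho$ of $s$ then gives $\re\varrho\ge c$ on compact sets, uniformly in
$N$ and $\sigma$. Therefore $|y_{N-1}/\Delta|\le1/\re\varrho\le C$, and
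\[
|\Delta|^2\ge|y_{N-1}|^2(\re\varrho)^2=h_N\re\varrho\ge c\,h_N .
\]
This proves the bound for $\kappa$.

The scalar polynomial $x=\sum_l(-w)^l\chi^{(l)}$ satisfies
$\dot x=-\sigma s(x-\chi)$, $x(-1)=(-1)^N\Delta$, and $x(1)=r(s)x(-1)$.
Variation of constants and $|\chi|\le2$ give
\[
|r(s)|\le e^{-2\sigma\re s}+|\kappa(s)|\,|s|/\re s ,
\]
which proves the bound for $r$.
\end{proof}

\begin{proof}[Proof of {\rm(ii)}]
Comparing coefficients shows that $y_N-y_{N-1}=Nwy_{N-1}+w^2y_{N-1}'$. If
$w_i$ are the zeros of $y_{N-1}$, then
\[
\frac{\varrho-1}{w^2}=\frac Nw+\sum_i\frac1{w-w_i}.
\]
Since $\re w_i\le0$, the real part of the right side is at least $N\re(1/w)$.
Hence $|\varrho-1|\ge N\re w$. As $\zeta(s)=(\varrho-1)/(\varrho+1)$, we
conclude that $1/|\zeta(s)|\le1+2/(N\re w)$.
\end{proof}

\begin{proof}[Proof of {\rm(iv)}]
For $l\ge1$, the coefficient of $w^l$ in $y_k$ is
\[
\frac1{2^l\,l!}\prod_{i=1}^l\max\{k(k+1)-i(i-1),\,0\}.
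\]
For $k\in\{N-1,N\}$, each factor lies in $[0,M]$ and differs from $M$ by at
most $2N+l^2\le3Nl^2$. The product thus differs from $M^l$ by at most
$3Nl^3M^{l-1}$. Using $l^2\le4^{l-1}$, we obtain
\[
|y_k(\Omega)-\exp(M\Omega/2)|
\le\frac{3N|\Omega|}2\sum_{l\ge1}\frac{l^2(M|\Omega|/2)^{l-1}}{(l-1)!}
\le2N|\Omega|e^{2M|\Omega|}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of {\rm(iii)}]
If $\beta=\infty$, then $r(s)$ and $\kappa(s)$ tend to zero by (i). If
$\beta<\infty$, then $Nw\to0$ and $Mw\to\beta/s$. By (iv), both $y_N(\pm w)$
and $y_{N-1}(\pm w)$ converge to $e^{\pm\beta/(2s)}$. This gives the limits of
$r$ and $\kappa$.

Since $\re\varrho>0$, we have $|\zeta(s)|\le1$. By Vitali's theorem, it
suffices to find the limit of $\zeta(s)$ for real $s>0$. The ratios
$\varrho_k=y_k/y_{k-1}\ge1$ satisfy
\[
\varrho_k=(2k-1)w+1/\varrho_{k-1}.
\]
If $\nu=0$, then $1\le\varrho\le1+2Nw\to1$. If $\nu=\infty$, then
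$\varrho\to\infty$. If $0<\nu<\infty$, then for each fixed $l$ and large $N$,
$\varrho$ lies between the $l$-th and $(l+1)$-st convergents of the continued
fraction with positive partial quotients $(2N-1)w,(2N-3)w,\dots$. Each of
these quotients tends to $2\nu/s$. Letting first $N$ and then $l$ tend to
infinity, we see that $\varrho$ converges to the value of the periodic
continued fraction, which is $\nu/s+\sqrt{1+\nu^2/s^2}$. In each case,
$\zeta(s)=(\varrho-1)/(\varrho+1)$ has the stated limit.
\end{proof}

\end{document}
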